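# Averaging Over Two Internal States Makes Policy Optimisation for POMDPs Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite state controller for a partially observable Markov decision process (POMDP) can be run in two ways. The agent can sample its internal state, or it can keep a distribution over internal states and act on the average, as in the Exp-GPOMDP algorithm of Aberdeen and Baxter. The best long-term average reward of a sampled controller of given size is computable. We show that averaging destroys this property as soon as there is any memory. For every fixed number of internal states greater than one, no algorithm can distinguish POMDPs whose best averaged controller earns nearly 1 from those where it earns nearly 0. With two internal states the agent's whole memory is one number in $[0,1]$, updated and read through affine maps, and the proof encodes Hilbert's tenth problem in the controller's parameters. Three averaged states can outperform any computably bounded number of sampled states. Under discounting, both effects disappear.

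**Keywords:** POMDPs, Finite State Controllers, Policy Gradient, Undecidability

## 1. Introduction

POMDPs describe agents that must act on incomplete information about their world. If the agent may use unlimited memory, its best long-term average reward cannot be computed, even approximately (Madani et al., 2003). The usual remedy is to choose a finite state controller (FSC) with a few internal states (I-states) and optimise its parameters. That problem is hard, but it belongs to real algebra and is therefore decidable.

Aberdeen and Baxter (2002) train such controllers by gradient ascent. Their IState-GPOMDP algorithm samples the I-state. Their Exp-GPOMDP algorithm tracks the probability of each I-state and averages the action distributions. It is offered as a way to reduce variance, with the remark that a vector of probabilities holds more information than a sample. The two algorithms use the same parameters, but they execute different policies. We ask whether the remedy survives the change: *with the number of I-states fixed, can the optimum of the Exp-GPOMDP objective be computed?*

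One would expect so, at least for two I-states. The parameters then range over a compact set of finite dimension. The memory is a single number, which no update can stretch and which the agent cannot compare with a threshold. Nevertheless, the optimum is computable only when there is one I-state.

The reason is that the world can examine the agent's memory by asking the same question many times. A sampled controller that holds its I-state fixed reveals at most that I-state. An averaged controller supplies a fresh draw from its distribution every time. A finite world can use these draws to check that the controller's parameters satisfy a Diophantine equation.

Section 2 defines the two kinds of controller. Section 3 treats two I-states, which is the main case. Section 4 treats three or more by a different argument, and Section 5 shows what discounting changes. The proofs are in Appendix A.

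## 2. Partially Observable Markov Decision Processes

### 2.1 POMDP Definition

A POMDP has finite sets of world states, actions and observations, and an initial state $i_0$. In state $i$ it pays $r(i)$ and shows observation $y$ with probability $\nu(y|i)$. Action $u$ then moves it to state $j$ with probability $q(j|i,u)$. All these numbers are rational. The long-term average reward of an agent is

$$\eta:=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T r(i_t).$$

We call the POMDP *recurrent* if $i_0$ can be reached from every state by some sequence of actions.

### 2.2 Sampled and Averaged Controllers

**Definition 1** *A controller with $n$ I-states consists of an initial distribution $\alpha_0$, transition probabilities $\omega(h|g,y)$ and action probabilities $\mu(u|h,y)$. The* sampled *controller draws $g_0\sim\alpha_0$, $g_{t+1}\sim\omega(\cdot|g_t,y_t)$ and $u_t\sim\mu(\cdot|g_{t+1},y_t)$. The* averaged *controller uses*

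$$\alpha_{t+1}(h)=\sum_g\alpha_t(g)\,\omega(h|g,y_t),\qquad u_t\sim\sum_h\alpha_{t+1}(h)\,\mu(\cdot|h,y_t).\tag{1}$$

*We write $V_n$ and $E_n$ for the suprema of $\eta$ over sampled and averaged controllers with $n$ I-states.*

Equation (1) restates Equations (12) and (13) of Aberdeen and Baxter (2002). Clearly $E_1=V_1$.

With two I-states the objectives already differ. Suppose there is one observation, and the world pays 1 for repeating the previous action. Let $\alpha_0$ be uniform, let each I-state play its own action, and let it persist with probability $p$. The sampled controller earns $p$ and the averaged controller earns $1/2$. Thus the two algorithms do not estimate the same gradient. To reproduce the sampled policy, $\alpha$ must also be conditioned on the actions taken, as in the likelihood computed by Shelton (2001).

We call a controller *soft-max* if all entries of $\omega$ and $\mu$ are positive. In a recurrent POMDP, every soft-max controller satisfies Assumption 1 of Aberdeen and Baxter: the chain of world/I-state pairs has a unique stationary distribution. All our lower bounds on $E_n$ are approached by soft-max controllers, from any $\alpha_0$.

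### 2.3 Mathematical Preliminaries

It is standard that $V_n$ is computable. If $P$ is the transition matrix on world/I-state pairs, the vector of average rewards is the unique $\bar r$ with $\bar r=P\bar r$ and $\bar r+v=r+Pv$ for some $v$ (Puterman, 1994, §8.2). Hence $V_n$ is definable over the real field, and can be compared exactly with any rational number (Tarski, 1951).

We use two undecidability results. A *system* $\Sigma$ is a finite list of equations $X_i+X_j=X_k$ and $X_iX_j=X_k$ in positive integers $X_0,\dots,X_m$, where $X_0=1$. Any Diophantine equation can be put in this form by moving negative terms across and naming intermediate results.

**Theorem 2 (Matiyasevich, 1970)** *No algorithm decides whether a system has a solution.*

The *value* of a probabilistic finite automaton is the supremum of its acceptance probability over all finite words.

**Theorem 3 (Condon and Lipton, 1989; Madani et al., 2003)** *Fix $0<\epsilon<1/2$. No algorithm decides whether a probabilistic finite automaton with rational probabilities has value above $1-\epsilon$ or at most $\epsilon$, given that one of these holds.*

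## 3. Two Internal States

**Theorem 4** *Fix $0<\epsilon<1$. No algorithm decides whether a POMDP with four actions and rewards in $\{0,1\}$ has $E_2=1$ or $E_2\le\epsilon$, given that one of these holds.*

The POMDPs in Theorem 4 have two absorbing states. For recurrent POMDPs and two I-states we prove the weaker statement that exact comparison is undecidable.

**Theorem 5** *No algorithm decides whether a recurrent POMDP admits an averaged soft-max controller with two I-states and $\eta>0$.*

Good controllers can also lie uncomputably far out in the soft-max parameter space.

**Corollary 6** *Let $F$ be a computable function from POMDPs to positive integers. There is a POMDP $M$ with $E_2=1$ in which every averaged two-state controller with $\eta>1/2$ has an entry of $\omega$ or $\mu$ below $1/F(M)$.*

These results are proved in Appendix A.3. We now describe the construction behind them.

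### 3.1 Worlds That Test a Controller

Call $x=\alpha(1)$ the *position* of the controller. The world runs a finite program, and the actions are `high`, `low`, `tick` and `wait`.

To *apply* a symbol $y$, the world shows observation $y$ twice. It ignores the first action, and we call the second the *response*. The square of an affine map has nonnegative slope, so applying $y$ has the effect

$$x\mapsto\lambda_yx+c_y,\qquad \lambda_y,c_y\ge0,\quad\lambda_y+c_y\le1.\tag{2}$$

The probability of each response is a nonnegative affine function of the new position. Words are applied one symbol at a time.

To *read*, the world applies a special symbol $R$ until the response is `high` or `low`. To *assert high*, it reads and rejects unless the result is `high`. *Assert low* is defined in the same way. A test is accepted if it finishes without rejection.

### 3.2 The Tests

Fix a system $\Sigma$, and add the equations $X_iX_0=X_i$ for $0\le i\le m$. Besides $R$ and `reset`, the symbols are $w,A,b_0,\dots,b_m$ and several *offsets*.

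**Calibration tests.** These share an offset $o$.

- (C1) Apply $ow$ and assert high.
- (C2) Apply $oww$ and assert low.
- (C3) Apply $owwy$ and assert low. There is one such test for each symbol $y$ other than $R$ and `reset`.

**Equation tests.** For words $P$ and $B$, the test $\mathrm{Loop}(P,B)$ is as follows.

```
1: apply P
2: repeat
3:    apply B
4:    apply w, and reject if the response is tick
5:    assert high
6:    apply w
7:    read
8: until the read in line 7 returns low
9: assert low
```

Each equation has its own offset $e$, shared by its tests.

| Equation | Tests |
|---|---|
| $X_i+X_j=X_k$ | $\mathrm{Loop}(eb_ib_j,A)$, $\mathrm{Loop}(eb_k,A)$ |
| $X_iX_j=X_k$ | $\mathrm{Loop}(eb_ib_k,A)$, $\mathrm{Loop}(eb_k,Ab_0)$, $\mathrm{Loop}(eb_i,Ab_j)$ |

**Separation tests.** Let $(B,y)$ be either $(\text{empty word},b_0)$ or $(b_0b_1\cdots b_m,A)$. Each pair has its own offset $e$ and two tests.

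- (S1) Apply $e$. Apply $Bw$ repeatedly until the response to $w$ is `tick`. Reject if this happens in the first pass, and otherwise assert high.
- (S2) Apply $ey$ and assert low.

A *round* applies `reset` and then runs one of these tests, chosen uniformly. Let $v(\Sigma)$ be the supremum of the probability that a round is accepted, over all averaged two-state controllers and all incoming positions.

**Lemma 7** *$v(\Sigma)=1$ if and only if $\Sigma$ has a solution.*

This is proved in Appendix A.2. In the intended controller, each symbol adds a constant to $-\ln x$, and a read compares $-\ln x$ with a threshold. A loop checks that some whole number of passes lands next to the threshold. If $A$ adds far more than the $b_i$, the tests of one equation must use the same number of passes, and this gives multiplication. The separation tests enforce the difference in scales, using `tick` as a common yardstick. The main work is to show that every successful controller behaves in this way, although it chooses all the maps (2), including the one for reading.

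### 3.3 Related Work

The undecidability results of Madani et al. (2003) concern policies with no bound on their memory. Finite memory suffices to approximate the optimal long-run average reward, but the amount needed has no computable bound (Chatterjee et al., 2022). Undecidability also holds for probabilistic automata of fixed dimension (Blondel and Canterini, 2003), where the search is over words of unbounded length. For sampled controllers of given size, the known obstacles are NP-hardness and hardness for the existential theory of the reals (Vlassis et al., 2012; Junges et al., 2021; Bovy et al., 2026).

The closest precedent for our tests is the one-counter automaton with integer parameters. Haase et al. (2009) relate its loops to divisibility and show that reachability is decidable. Göller et al. (2010) obtain undecidability for branching-time properties from Hilbert's tenth problem. In those models, exact counter operations are given. Our world has no counter, and must verify by sampling that the controller provides one.

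## 4. Three or More Internal States

Theorem 4 does not imply the same result for larger controllers, because they might pass the tests without solving $\Sigma$. However, a third I-state allows a stronger kind of simulation.

**Theorem 8** *From a probabilistic finite automaton one can compute a recurrent POMDP, with three actions and rewards in $\{0,1\}$, in which no agent earns more than the automaton's value and $E_n$ equals that value for every $n\ge3$.*

The proof is in Appendix A.4. The controller stores a word of arbitrary length in the digits of one parameter, and uses waiting times to extract them.

By Theorems 3, 4 and 8, *$E_n$ is computable if and only if $n=1$*. We also find that no computable amount of sampled memory replaces three averaged I-states.

**Corollary 9** *Let $F$ be a computable function from POMDPs to positive integers, and let $0<\epsilon<1/2$ be rational. There is a recurrent POMDP $M$ with rewards in $\{0,1\}$ such that $E_3>1-\epsilon$ and $V_{F(M)}\le\epsilon$.*

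Otherwise, testing whether $V_{F(M)}>\epsilon$ in the POMDP of Theorem 8 would solve the problem in Theorem 3.

### 4.1 Related Work

Storing a sequence in the digits of a weight is familiar from recurrent neural networks (Siegelmann and Sontag, 1994). There the digits are extracted by expanding maps and a nonlinear activation, neither of which is available in (1). Comparing two tiny probabilities by waiting to see which event occurs first goes back to Freivalds (1981), and we use that idea in both constructions.

## 5. Discounted Rewards

Both constructions need very long waits. To see that this is essential, take rewards in $[0,1]$ and let $J=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb E\,r(i_{t+1})$, for a rational $\beta\in(0,1)$.

**Theorem 10** *For every averaged controller with $n$ I-states and every $T\ge1$, there is a sampled controller with at most $n\binom{T+n}{n}$ I-states whose value of $J$ differs by at most $\beta^T$ in every POMDP. The supremum of $J$ over averaged controllers with $n$ I-states is computable to any accuracy.*

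This is proved in Appendix A.5. For fixed $n$ and $\beta$, accuracy $\epsilon$ therefore costs only $O(\log^n(1/\epsilon))$ sampled I-states.

## 6. Future Work

In recurrent POMDPs we have ruled out approximation for $n\ge3$, but only exact comparison for $n=2$. Approximation in that one case remains open. We also do not know whether Corollary 9 holds with $E_2$ in place of $E_3$, or whether the exponent in Theorem 10 is optimal.

## 7. Conclusion

Replacing a sampled I-state by its distribution changes the policy being optimised. Under discounting, a modest amount of sampled memory makes up the difference. Under the long-term average criterion, three averaged I-states cannot be replaced by any computable amount, and two already make the optimal reward uncomputable.

## Appendix A. Proofs

### A.1 Two Routine Facts

Our worlds run in rounds. From every state within a round, some action sequence ends the round.

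*Perturbation.* The controllers we construct erase their incoming distribution on `reset`. The probability of an event in the first $N$ steps of a round is a polynomial in $\omega$, $\mu$ and the incoming distribution. So if such a controller completes a task with probability greater than $p$, a nearby soft-max controller does so from every incoming distribution. A soft-max controller gives every action a probability bounded away from zero. The remaining length of a round then has a uniform exponential tail.

*Renewal.* Suppose that, for a soft-max controller and given the past, each round has expected length at most $\ell$ and expected reward at least $c\ge0$. The number of rounds begun in the first $N$ steps is a bounded stopping time. Optional stopping shows that its mean is at least $N/\ell$, and that these rounds have expected reward at least $cN/\ell$. The unfinished round contributes $O(1)$, so $\eta\ge c/\ell$. Similarly, $\eta\le0$ if every round has conditional expected reward at most 0.

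### A.2 Proof of Lemma 7

Put $a_y=-\ln\lambda_y\in[0,\infty]$, and let $a(B)$ be the sum of $a_y$ over the symbols of a word $B$. Abbreviate $W=a_w$ and $a_i=a_{b_i}$.

#### A.2.1 From a Solution to a Controller

Let $X_0,\dots,X_m$ solve $\Sigma$, let $L\to\infty$, and put $\sigma=\exp(-L^6)$. Let `reset` set $x=1$. For all other symbols take $c_y=0$, with

$$a_R=0,\qquad W=L,\qquad a_i=X_iL^3,\qquad a_A=L^5.$$

Respond to $w$ with `tick` with probability $1/L$. Respond to $R$ with `high` with probability $x/2$ and `low` with probability $\sigma/2$. A read then leaves $x$ unchanged and returns `high` with probability $x/(x+\sigma)$. Each offset chosen below has $a_e=L^6-O(L^5)>0$.

Choose $o$ so that $ow$ leads to $\sigma \exp(L/2)$. The calibration tests are accepted with probability tending to 1.

Put $K=1$ for a sum equation and $K=X_i$ for a product equation. Since the equation holds, $a(P)+Ka(B)$ is the same in all its tests. Choose its offset so that line 5 of pass $K$ is reached at position $\sigma\exp(L/2)$. All earlier reads occur at larger positions, and the next two occur at $\sigma\exp(-L/2)$. The probability of failure is $O(K/L)$.

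For a separation pair $(B,y)$, let the offset lead to $\sigma\exp(a_y/2)$. Then (S2) ends at $\sigma\exp(-a_y/2)$. With probability tending to 1, test (S1) makes between 2 and $L^{3/2}$ passes. These lower $\ln x$ by at most $L^{3/2}(a(B)+L)=o(a_y)$. Both tests are therefore accepted with probability tending to 1.

#### A.2.2 The Behaviour of Reads

For the converse, suppose $v(\Sigma)=1$. Take a sequence of controllers, with positions $x_0$ after `reset`, along which every test is accepted with probability tending to 1. Asymptotic notation refers to this sequence, and constants may depend on $\Sigma$. Inequalities are claimed for all sufficiently late terms.

Let $x_1$ and $x_2$ be the positions after $ow$ and $oww$. Exchanging the I-states if necessary, assume $x_2\le x_1$. If $\tilde x$ is the position after $o$, then

$$x_1-x_2=\lambda_w(\tilde x-x_1)\le1-x_1.$$

Thus $1-x_2\le2(1-x_1)$. Writing $f(x)=(1-x)f(0)+xf(1)$ gives

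$$f(x_1)\ge f(x_2)/2\quad\text{for every nonnegative affine } f \text{ on }[0,1].\tag{3}$$

The next lemma shows that the calibration tests force reading to act as a threshold test that disturbs the position very little.

**Lemma 11** *There is $\sigma>0$, with $x_2=o(\sigma)$ and $\sigma=o(x_1)$, such that the following hold uniformly for a read started at $x$.*

*(a) If $x\le\sigma/10$, it returns `low` with probability at least $1/4$.*

*(b) If $x\ge4x_1$, it returns `low` with probability $o(1)$.*

*(c) For every $x$, its change of position $\zeta$ satisfies $\mathbb E|\zeta|\le2\sigma$. We put $\zeta=0$ if the read never ends.*

**Proof** Write $\lambda=\lambda_R$ and $c=c_R$. After $t$ applications of $R$ the position is

$$x(t)=\lambda^tx+z_t,\qquad z_t=c\sum_{s=0}^{t-1}\lambda^s.$$

Let $p_+$ and $p_-$ be the affine functions giving the probabilities of `high` and `low`, and let $\kappa$ be the slope of $p_+$. We may draw the responses independently for all $t\ge1$. The duration $\tau$ of the read is the time of the first `high` or `low`. Put $U_t=\sum_{s=1}^t\lambda^s$.

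*The threshold.* For the read from $x_2$, let $T$ be least with $\Pr(\tau\le T)\ge1/2$. Then $\Pr(\tau\ge t)\ge1/2$ for $t\le T$. By (C2) this read returns `high` with probability $o(1)$. Together with a union bound, this gives

$$\sum_{t=1}^Tp_+(x_2(t))=o(1),\qquad\sum_{t=1}^Tp_-(x_2(t))\ge\tfrac12-o(1).\tag{4}$$

Apply (3) to the functions $p_-(x(t))$ and $1-p_+(x(t))$ of $x$. We obtain $\sum_{t\le T}p_-(x_1(t))\ge1/5$, and $p_+(x_1(t))\le2/3$ for $t\le T$.

The read from $x_1$ therefore returns `low` with probability at least $\Pr(\tau\ge T)/5$. By (C1), it must return `high` before time $T$ with probability tending to 1. Hence $\prod_{t\le T}(1-p_+(x_1(t)))\to0$. The factors are at least $1/3$, so $\sum_{t\le T}p_+(x_1(t))\to\infty$. Subtracting the first sum in (4) gives

$$\kappa U_T(x_1-x_2)\to\infty.$$

So $\kappa>0$, and $\sigma:=1/(\kappa U_T)$ is $o(x_1)$.

The sequence $z_t$ is concave with $z_0=0$, so $\sum_{t\le T}z_t\ge Tz_T/2\ge U_Tz_T/2$. Since $p_+(x)\ge\kappa x$, the first sum in (4) is at least $(x_2+z_T/2)/\sigma$. Thus $x_2$ and $z_T$ are both $o(\sigma)$.

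*Part (c).* From any start, $\mathbb E\sum_{t\le\tau}p_+(x(t))$ is the probability of returning `high`. Therefore

$$x\,\mathbb E\,U_\tau+\mathbb E\sum_{t\le\tau}z_t\le1/\kappa.\tag{5}$$

A completed read has $\zeta=z_\tau-(1-\lambda^\tau)x$. Since $1-\lambda^t=(1-\lambda^T)U_t/U_T\le U_t/U_T$, inequality (5) bounds the mean of $(1-\lambda^\tau)x$ by $\sigma$.

The increments of $z_t$ are at most $c$, so $z_\tau^2\le2c\sum_{t\le\tau}z_t$. Also $c\le z_T/U_T$. By (5), $\mathbb Ez_\tau^2\le2z_T\sigma\le\sigma^2$. This proves (c).

*Part (b).* Given $\tau=t$, the result is `high` with probability $\rho(x(t))$, where $\rho=p_+/(p_++p_-)$. As a ratio of affine functions, $\rho$ is monotone on its domain, which contains $(0,1]$.

By (c), the read from $x_1$ ends in $[x_1/2,2x_1]$ with probability $1-o(1)$. So $\rho=1-o(1)$ somewhere in that interval. The read from $x_2$ ends at a position at most $x_2+z_T\le\sigma$ with probability at least $1/2$. So $\rho=o(1)$ somewhere in $[0,\sigma]$. It follows that $\rho$ is increasing, and that $\rho=1-o(1)$ at 1 and at all positions of at least $2x_1$. By (c), a read from $x\ge4x_1$ ends below $2x_1$ with probability at most $\sigma/x_1=o(1)$. This proves (b).

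*Part (a).* We now know that $p_-(1)\le p_+(1)$, so $p_-(x)\le p_-(0)+p_+(x)$. Summing along $x_2(t)$ and using (4) gives $Tp_-(0)\ge1/2-o(1)$.

Let $x\le\sigma/10$. For $t\le T$ we have $x(t)=o(1)$, so $p_-(x(t))\ge(1-o(1))p_-(0)$. The first $T$ responses thus include a `low` with probability at least $1-\exp(-1/2)-o(1)$. By (4), they include a `high` with probability at most $o(1)+x/\sigma\le o(1)+1/10$. The difference exceeds $1/4$. ■

#### A.2.3 The Behaviour of Loops

Since $x_2=\lambda_wx_1+c_w$ and $x_2\ne x_1$, Lemma 11 gives

$$0<\lambda_w\le x_2/x_1\to0,\qquad c_w\le x_2,\qquad x_1\le\sigma\exp(W).\tag{6}$$

Hence $W\to\infty$, and every position immediately after a $w$ is $o(1)$. By (C3) and Lemma 11(b), $c_y<4x_1$ for every symbol other than $R$ and `reset`.

Define the *nominal position* $\xi$ during a test as $x_0$ times the product of $\lambda_y$ over the symbols applied so far, omitting $R$. Applying $y\ne R$ multiplies $x-\xi$ by $\lambda_y$ and adds $c_y$. A read adds its change $\zeta$.

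Consider a specified application of $w$ in a specified pass of a test. It adds $c_w\le x_2$. Every earlier addition has mean absolute value at most $4x_1$, and has been followed by $j\ge1$ applications of $w$. There are $O(1)$ additions for each $j$. So immediately after this $w$, uniformly over passes,

$$\mathbb E\big[|x-\xi|\,;\ \text{this point is reached}\big]\le x_2+O(x_1)\sum_{j\ge1}\lambda_w^j=O(x_2)=o(\sigma).\tag{7}$$

Let $d(x)$ be the probability of responding to $w$ with `tick` when the new position is $x$. Put $\delta=d(\sigma/40)$ and $Z=\ln(x_0/\sigma)$.

**Lemma 12** *For each test $\mathrm{Loop}(P,B)$ there is an integer $K\ge1$ with*

$$a(P)+K\big(a(B)+2W\big)=Z+O(W),\qquad K\delta\to0.\tag{8}$$

*All the terms are finite. In particular, $\delta\to0$.*

**Proof** Let $\xi_k$ be the nominal position at line 5 of pass $k$, so that

$$\xi_k=x_0\exp\big(-a(P)-k(a(B)+2W)+W\big).$$

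Let $K\ge1$ be least with $\lambda_w\xi_K<8x_1$.

The reads in passes before $K$ have nominal positions at least $8x_1$, and these fall by a factor of at least 2 from each read to the next. By Lemma 11(c), the sum of $|\zeta|/\xi$ over these reads has mean $O(\sigma/x_1)=o(1)$. The additions $c_y$ are nonnegative. So with probability $1-o(1)$ we have $x\ge\xi/2$ between instructions, until the test leaves the loop or reaches line 5 of pass $K$.

On this event, leaving the loop before pass $K$ starts line 9 at a position of at least $4x_1$. By Lemma 11(b), that assertion succeeds with probability $o(1)$. Hence line 5 of pass $K$ is reached with probability $1-o(1)$.

If $\xi_K<\sigma/20$, then (7) puts the position there below $\sigma/10$ with probability $1-o(1)$. By Lemma 11(a), the test would be rejected with probability at least $1/4-o(1)$. Using (6), we conclude that

$$\sigma/20\le\xi_K<8x_1\exp(W)\le8\sigma\exp(2W).$$

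Taking logarithms gives the first part of (8).

With probability $1-o(1)$, the test executes line 4 a total of $K$ times at positions in $[\sigma/40,1/2]$ without a `tick`. On that interval $d\ge\delta/2$, because $d$ is nonnegative and affine. Thus $(1-\delta/2)^K\to1$, and $K\delta\to0$. ■

**Lemma 13** *Each separation pair $(B,y)$ satisfies $a(B)+W\le8\delta a_y$.*

**Proof** Test (S1) has no reads before its assertion, so its position $x^{(k)}$ after pass $k$ is deterministic. Let $\xi_k$ be the nominal position there. By (7),

$$\xi_k\le x^{(k)}\le\xi_k+\sigma/40,\qquad\xi_k\le2^{1-k}x^{(1)}.$$

It follows that

$$d(x^{(k)})\le d(0)+d(1)\sigma/40+d(1)\xi_k\le2\delta+2^{1-k}d(x^{(1)}).$$

A `tick` in the first pass causes rejection, so $d(x^{(1)})=o(1)$. The probability of a `tick` within $k$ passes is therefore at most $2\delta k+o(1)$, uniformly in $k$. Since the test must finish, $\delta>0$.

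Put $N=\lceil1/(4\delta)\rceil$. Pass $N$ is reached with probability at least $1/2-o(1)$. If $\xi_N<\sigma/20$, then $x^{(k)}\le\sigma/10$ for all $k\ge N$. By Lemma 11(a), the test would fail with probability at least $1/8-o(1)$. So $\xi_N\ge\sigma/20$, which gives

$$a_e+\frac{a(B)+W}{4\delta}\le Z+\ln20.$$

By (S2) and Lemma 11(b), the position after $ey$ is below $4x_1\le4\sigma\exp(W)$. The nominal position is no larger, so

$$a_e+a_y\ge Z-W-\ln4.$$

Subtracting gives $(a(B)+W)/(4\delta)\le a_y+2W$. Since $\delta\to0$, the term $2W$ is at most half the left side. ■

#### A.2.4 From a Controller to a Solution

By Lemmas 12 and 13, every loop count $K$ satisfies

$$KW=o(a_0),\qquad K(a_0+\dots+a_m+W)=o(a_A).\tag{9}$$

For an equation with offset $e$, (8) and (9) give $a_e+Ka_A=Z+o(a_A)$ in each of its tests. The counts are integers, so they are all equal. Subtracting the relations (8) for these tests now gives

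$$a_i+a_j=a_k+O(W)\quad\text{for a sum},\tag{10}$$

$$a_i=Ka_0+O(W),\qquad a_k=Ka_j+O(W)\quad\text{for a product}.\tag{11}$$

Let $K_i$ be the count for the equation $X_iX_0=X_i$. Then $a_i=K_ia_0+O(W)$. Since $W=o(a_0)$, we have $K_0=1$.

For a sum, (10) gives $(K_i+K_j-K_k)a_0=O(W)$, so $K_i+K_j=K_k$. For a product, the first part of (11) gives $K=K_i$. The second gives

$$(K_k-K_iK_j)a_0=O(KW)=o(a_0),$$

so $K_iK_j=K_k$. Thus $K_0,\dots,K_m$ solve $\Sigma$ for every sufficiently late controller in the sequence. ■

### A.3 Proofs of Theorems 4 and 5 and Corollary 6

**Proof of Theorem 4** Let $M_k$ run $k$ rounds for $\Sigma$. If all are accepted, it enters an absorbing state with reward 1. A rejection leads to an absorbing state with reward 0, and all other states have reward 0.

If $\Sigma$ has a solution, Sections A.1 and A.2.1 give $E_2=1$ for every $k$. Otherwise $v(\Sigma)<1$ by Lemma 7. This bound holds from every incoming position, so $E_2\le v(\Sigma)^k$, which is at most $\epsilon$ for large $k$.

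Suppose the algorithm existed. Then $\Sigma$ would have no solution exactly when the algorithm reports $E_2\le\epsilon$ for some $M_k$. Run it on all the $M_k$ in parallel, while also searching for a solution. One of the searches ends, contradicting Theorem 2. ■

**Proof of Theorem 5** Let $M'_k$ repeat rounds forever, paying 1 after an acceptance, $-k$ after a rejection and 0 otherwise. This POMDP is recurrent, and under a soft-max controller every round ends.

If $\Sigma$ has a solution, then for each $k$ some soft-max controller has acceptance probability uniformly above $k/(k+1)$. By Section A.1 it has $\eta>0$. If there is no solution and $k/(k+1)\ge v(\Sigma)$, every soft-max controller has $\eta\le0$. The same parallel search contradicts Theorem 2. ■

**Proof of Corollary 6** In $M_k$, consider controllers whose entries are all at least $1/F(M_k)$. We may assume $F\ge4$, so that such controllers exist. Their absorption times have a computable uniform exponential tail. Their reward is therefore approximated uniformly by a computable polynomial, and its maximum can be computed to within $1/10$.

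If this maximum always exceeded $1/2$ when $E_2=1$, we could separate $E_2=1$ from $E_2\le1/4$ on the POMDPs $M_k$. The proof of Theorem 4 rules this out. ■

### A.4 Proof of Theorem 8

**Proof** Fix a map from binary blocks of some fixed length onto the automaton's alphabet together with an end marker. The actions are `0`, `1` and `wait`. A round initialises a hidden copy of the automaton, shows `reset`, and repeats three steps.

1. Show `ask` until the action is a bit $b$.
2. Show $\texttt{copy}_b$ in pairs of steps, until both actions in a pair are `0`.
3. Show `shift` once.

Each completed block of bits from step 1 is decoded and fed to the automaton. On the end marker, the world shows `rest` until the action is `1`, and then starts a new round. The reward is 1 while resting with the automaton in an accepting state, and 0 otherwise. The POMDP is recurrent.

The automaton's random moves never affect the observations. Given any history of observations and actions, the expected current reward is thus either 0 or the acceptance probability of a word. So no agent earns more than the value.

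For the lower bound, fix a word with acceptance probability $p$. Let $b_0,\dots,b_{N-1}$ encode it together with the end marker. Put $s_N=3/2$ and define backwards

$$s_j=(5+2b_j-s_{j+1})/2.$$

By induction, $s_j\in(1,2)$ when $b_j=0$, and $s_j\in(2,3)$ when $b_j=1$.

Use I-states $0,1,2$ and a parameter $L\to\infty$. Unless stated below, the I-state is unchanged and the action is `wait`.

- On `reset`, move to I-state 1 with probability $\exp(-Ls_0)$, and otherwise to I-state 0.
- On `ask`, I-state 1 plays `0`, and I-state 0 plays `1` with probability $\exp(-2L)$.
- On $\texttt{copy}_b$, I-state 1 plays `0`, and I-state 0 moves to I-state 2 with probability $\exp(-L(5+2b))$.
- On `shift`, I-state 1 moves to 0 and I-state 2 moves to 1.

We claim that repetition $j$ starts with $\alpha(2)=0$, and with $x=\alpha(1)$ satisfying $-L^{-1}\ln x\to s_j$ in probability. This holds for $j=0$. Assume it for $j$.

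Step 1 returns `0` with probability $x/(x+(1-x)\exp(-2L))$, so it returns $b_j$ with probability tending to 1. The duration $\tau$ of step 2 is twice a geometric variable with success probability $x^2$. Hence $L^{-1}\ln\tau\to2s_j$ in probability. At the end of step 2,

$$\alpha(2)=(1-x)\Big(1-\big(1-\exp(-L(5+2b_j))\big)^\tau\Big).$$

Since $5+2b_j-2s_j=s_{j+1}>0$, we get $-L^{-1}\ln\alpha(2)\to s_{j+1}$ in probability. Step 3 completes the induction.

So the controller spells the word with probability tending to 1. By Section A.1, for any $\epsilon>0$ and $n\ge3$, some soft-max controller with $n$ I-states spells it with probability at least $1-\epsilon$ from every incoming distribution. Let $\ell$ bound the expected time before resting.

On `rest`, let every I-state play `1` with probability $\gamma$. This does not affect $\ell$. A round has expected reward at least $(1-\epsilon)p/\gamma$ and expected length at most $\ell+1/\gamma$. Hence

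$$\eta\ge\frac{(1-\epsilon)p}{1+\gamma\ell}.$$

Let $\gamma\to0$, then $\epsilon\to0$, and take the supremum over words. ■

### A.5 Proof of Theorem 10

**Proof** Run $T$ copies of the sampled I-state chain on the same observations, with independent randomness. At time $t<T$, draw the action using copy $t$ and then discard that copy. Afterwards act arbitrarily.

No earlier action depends on the randomness of copy $t$. Given the history of world states, observations and actions, its updated I-state therefore has distribution $\alpha_{t+1}$. So the first $T$ actions and world transitions have the same law as under (1). The remaining rewards have total weight $\beta^T$.

The unused copies are exchangeable, so we may store only their counts and select the next one uniformly. There are $\binom{T+n}{n}$ multisets of at most $T$ I-states, and $n$ possibilities for the copy in use.

Finally, the first $T$ terms of $J$ form a polynomial with rational coefficients in $\alpha_0$, $\omega$ and $\mu$. Its maximum over controllers is computable, and lies within $\beta^T$ of the supremum of $J$. ■

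## References

Douglas Aberdeen and Jonathan Baxter. Internal-state policy-gradient algorithms for partially observable Markov decision processes. Manuscript, 2002.

Vincent D. Blondel and Vincent Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

Eline M. Bovy, Caleb Probine, Marnix Suilen, Ufuk Topcu, and Nils Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

Krishnendu Chatterjee, Raimundo Saona, and Bruno Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1):100–119, 2022.

Anne Condon and Richard J. Lipton. On the complexity of space bounded interactive proofs. In *Foundations of Computer Science*, 1989.

Rūsiņš Freivalds. Probabilistic two-way machines. In *Mathematical Foundations of Computer Science*, 1981.

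Stefan Göller, Christoph Haase, Joël Ouaknine, and James Worrell. Model checking succinct and parametric one-counter automata. In *ICALP*, 2010.

Christoph Haase, Stephan Kreutzer, Joël Ouaknine, and James Worrell. Reachability in succinct and parametric one-counter automata. In *CONCUR*, 2009.

Sebastian Junges, Joost-Pieter Katoen, Guillermo A. Pérez, and Tobias Winkler. The complexity of reachability in parametric Markov decision processes. *Journal of Computer and System Sciences*, 119:183–210, 2021.

Omid Madani, Steve Hanks, and Anne Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

Yuri Matiyasevich. Enumerable sets are Diophantine. *Doklady Akademii Nauk SSSR*, 191:279–282, 1970.

Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Christian R. Shelton. Policy improvement for POMDPs using normalized importance sampling. In *Uncertainty in Artificial Intelligence*, 2001.

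Hava T. Siegelmann and Eduardo D. Sontag. Analog computation via neural networks. *Theoretical Computer Science*, 131:331–360, 1994.

Alfred Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

Nikos Vlassis, Michael L. Littman, and David Barber. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4), 2012.
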